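# Uniqueness and Limit Laws of Deepest Points for Extensions of Tukey's Depth at Elliptic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2002) extended Tukey's depth by means of score functions. He found the limit laws of the deepest location and dispersion, provided that a Gaussian minimax problem has a unique solution. We decide when this proviso holds for elliptic populations with positive density and regular marginals, in a fixed dimension $p\ge2$. The scores are bounded, odd or even, monotone on $[0,\infty)$ and piecewise smooth. We assume second moments if the score is continuous, and fourth moments if it is continuously differentiable.

For location the proviso always holds. For dispersion it holds if and only if $p=2$ or the score has a jump or a corner. This yields the limit law of the scatter halfspace median, with a root-$n$ consistent centre, in every dimension. For continuously differentiable scores and such a centre, the rescaled set of deepest matrices converges to a random convex set. When $p\ge3$, that set has dimension $(p-1)(p-2)/2$ with positive probability. For the estimate based on pairwise differences the criterion applies to the projected score, and the proviso fails at all normal populations with $p\ge3$.

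Key words and phrases: *Depth, dispersion estimates, scatter halfspace median, Chebyshev approximation, strong uniqueness.*

AMS subject classifications: *Primary 62H12, 62E20; secondary 60G15, 41A52.*

Short running title: *Deepest Points*

## 1. Introduction

A projection based depth judges a parameter value by its worst fit among the one-dimensional views of the data. The deepest value therefore solves a minimax problem, and so does its large sample limit. The limit is the best uniform approximation of a Gaussian process on the sphere, by linear forms for location and by quadratic forms for dispersion. Best uniform approximations in several variables need not be unique. Without uniqueness, the usual argmin theorem gives no limit law.

Zhang (2002) defined a family of such depths, indexed by a score $g$. His limit theorems (Theorems 3.1.2 and 3.1.3 in the preprint numbering) assume almost sure uniqueness, and his Remark 3.1.2 leaves this assumption unchecked.

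For Tukey's median, which has the sign score, the limit law is due to Nolan (1999), Bai and He (1999) and Massé (2002). Minsker and Shen (2024) use uniqueness in that case, and linear growth of the limit criterion when $p=2$, to bound the size of the median set. For dispersion, the score $\mathrm{sign}(|z|-1)$ gives the scatter halfspace depth, studied further by Chen, Gao and Ren (2018) and Paindaveine and Van Bever (2018). Its deepest matrix has optimal rates (Chen, Gao and Ren, 2018), is strongly consistent (Bočinec and Nagy, 2025), and has a known maximum bias (Adrover and Ruiz, 2025). To our knowledge, its limit law in general dimension is available only under Zhang's assumption.

In this paper we settle the assumption under the conditions of Section 2. For dispersion with $p\ge3$ the answer depends on the smoothness of the score. A jump or a corner forces uniqueness, and even linear growth of the criterion. A smooth score destroys uniqueness with positive probability, and different choices of a deepest matrix then have different limit behavior. In that case we prove a limit theorem for the whole set of deepest matrices and for its centroid.

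Section 2 introduces the estimates and their limit process. Section 3 states the results on the deepest points. Section 4 gives the underlying theorem on Chebyshev approximation of rough Gaussian processes. All proofs are in Section 5.

## 2. The depth functions and their limit process

### 2.1. Three estimates

Let $S$ be the unit sphere of $R^p$, $p\ge2$. By affine equivariance, we take the true location and dispersion to be $0$ and $I_p$. We assume throughout:

(P) $x,x_1,x_2,\dots$ are i.i.d. and spherical, with a positive density. The density $f_o$ of $z=a^\tau x$, $a\in S$, is positive and continuous, and $(1+|z|)f_o(z)$ is bounded.

Let $z'$ be an independent copy of $z$. The score $g$ is bounded and not almost everywhere constant. A deepest point minimizes one of three outlyingness functions.

(L) *Location.* The score is odd and nondecreasing, $\sup_a|s_n(a)-1|=o_P(1)$, and
$$O_n(\theta)=\sup_{a\in S}\Big|\frac1n\sum_i g\Big(\frac{a^\tau x_i-a^\tau\theta}{s_n(a)}\Big)\Big|.$$

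(D) *Dispersion with a preliminary centre.* The score is even and nondecreasing on $[0,\infty)$, $Eg(z)=0$, $\sup_a|m_n(a)|=O_P(n^{-1/2})$, and
$$O_n(\Sigma)=\sup_{a\in S}\Big|\frac1n\sum_i g\Big(\frac{a^\tau x_i-m_n(a)}{\sqrt{a^\tau\Sigma a}}\Big)\Big|.$$

(U) *Dispersion from pairwise differences.* The score is even and nondecreasing on $[0,\infty)$, $Eg(z-z')=0$, and
$$O_n(\Sigma)=\sup_{a\in S}\Big|\binom n2^{-1}\sum_{i<i'} g\Big(\frac{a^\tau(x_i-x_{i'})}{\sqrt{a^\tau\Sigma a}}\Big)\Big|.$$

The mean zero conditions fix the scale of the dispersion parameter. In the three cases, respectively, define $\gamma>0$ as
$$\int f_o\,dg,\qquad \frac12\int uf_o(u)\,dg(u),\qquad \frac12\int u(f_o*f_o)(u)\,dg(u).$$

Let $V$ be the space of linear forms on $S$ in (L), and of quadratic forms in (D) and (U). Put $N=\dim V$. We identify $\sqrt n\,\theta$ or $\sqrt n(\Sigma-I_p)$ with its form $v\in V$.

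In the average inside the absolute value, replace $a^\tau\theta$ by $t/\sqrt n$, or $a^\tau\Sigma a$ by $1+t/\sqrt n$. Multiply by $\sqrt n/\gamma$ and call the result $\Phi_n(a,t)$. It is nonincreasing in $t$, and
$$Z_n(v):=\sqrt n\,O_n/\gamma=\sup_{a\in S}|\Phi_n(a,v(a))|.\tag{2.1}$$
Put $K_n(c)=\{v:Z_n(v)\le\inf Z_n+c\}$. Thus $K_n=K_n(0)$ is the rescaled set of deepest points.

Define the *effective score* by $h=g/\gamma$ in (L) and (D), and by $h(u)=2Eg(u-z')/\gamma$ in (U). Let $W$ be the centered Gaussian process on $S$ with
$$EW(a)W(b)=\mathrm{Cov}\big(h(a^\tau x),h(b^\tau x)\big).$$
For a continuous function $f$ on $S$, write
$$\mathcal E(f)=\min_{v\in V}\|f-v\|_\infty,\qquad K(f,c)=\{v\in V:\|f-v\|_\infty\le\mathcal E(f)+c\},$$
and put $K(f)=K(f,0)$ and $K=K(W)$.

Zhang's assumption is that $K$ is almost surely a single point. His extra terms for the preliminary estimates vanish for odd or even scores. We let the matrix in his limit range over all symmetric matrices, since $\sqrt n(\Sigma-I_p)$ need not be positive definite.

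### 2.2. Types of scores and properties

Let $j\in\{0,1,2\}$. We call a score *of type $j$* if:

- its distributional derivative of order $j+1$ is a finite signed measure;
- this measure has an atom, when $j=0$ or $1$;
- $E\|x\|^{2j}<\infty$.

Type 0 means a jump, as in $\mathrm{sign}(|z|-1)$. Type 1 means a corner, as in Huber's $\min(z^2,c^2)-b$. The biweight $\rho$-function and Zhang's logistic score have type 2.

By *piecewise smooth* we mean $C^3$ on finitely many intervals, with the first three derivatives integrable on each. Under the corresponding moment condition, such a score has exactly one type.

Weak convergence is understood in outer probability where necessary.

**Proposition 2.1.** The process $W$ has continuous paths, and $\Phi_n(a,t)$ converges weakly to $W(a)-t$, uniformly on $S\times[-T,T]$ for each $T$. Suppose further that

(S) $g$ has type 2, and the problem is (U), or (D) with $m_n(a)=a^\tau\tilde\theta_n$.

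Then the convergence holds jointly with that of the first derivatives and the almost everywhere second derivatives.

Let $Y_{ki}$, $1\le i\le d_k$, be orthonormal spherical harmonics of degree $k$, so that $d_k\asymp(1+k)^{p-2}$. Isotropy gives
$$W=\sum_k\sqrt{\lambda_k}\sum_i\xi_{ki}Y_{ki}\tag{2.2}$$
with independent standard normal $\xi_{ki}$. Here and below, $k$ runs over the nonnegative integers with the parity of $h$.

**Proposition 2.2.** All $\lambda_k$ are positive. If $h$ has type $j$, then $\lambda_k\le C(1+k)^{-p-2j}$. For $j=0,1$ we have $\lambda_k\asymp(1+k)^{-p-2j}$.

## 3. Limit behavior of the deepest points

### 3.1. Uniqueness

**Theorem 3.1.1.** Assume (P) and one of (L), (D), (U).

(i) If $h$ has type 0 or 1, then almost surely $K=\{v^*\}$, and there is a random $\kappa>0$ such that
$$\|W-v\|_\infty\ge\mathcal E(W)+\kappa\|v-v^*\|_\infty\qquad\text{for all }v\in V.\tag{3.1}$$

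(ii) If $h$ has type 2 in (L), then $K$ is almost surely a single point $v^*$.

(iii) If $h$ has type 2 in (D) or (U), then almost surely
$$\dim K=(p-e)(p-e+1)/2$$
for a random integer $e\in\{2,\dots,p\}$, and $P(e=2)>0$. Hence $K$ is almost surely a single point if and only if $p=2$.

**Remark 3.1.1.** In (U) at a normal population, $h'''=2f_o''*dg/\gamma$ is integrable, so $h$ has type 2 whatever $g$ is. For $p\ge3$, the uniqueness assumption in Zhang's Theorem 3.1.3(i) therefore fails at the normal model for every score allowed in (U).

### 3.2. Asymptotics

**Theorem 3.2.1.** Assume (P) and one of (L), (D), (U). Suppose that $h$ has type 0 or 1, or that it has type 2 and either $p=2$ or the problem is (L). Then every sequence with $Z_n(\hat v_n)\le\inf Z_n+o_P(1)$ satisfies
$$\hat v_n\xrightarrow{d}v^*=\operatorname*{argmin}_{v\in V}\|W-v\|_\infty.$$
The law of $v^*$ has a density on $V$.

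**Corollary.** Assume (P), with the median of $|z|$ equal to 1. Let $\hat\Sigma_n$ be any maximizer of the sample scatter halfspace depth about a root-$n$ consistent centre. Then
$$\sqrt n(\hat\Sigma_n-I_p)\xrightarrow{d}\operatorname*{argmin}_{\Delta=\Delta^\tau}\ \max_{a\in S}|W(a)-a^\tau\Delta a|,$$
where
$$EW(a)W(b)=\frac{P(|a^\tau x|\le1,\ |b^\tau x|\le1)-1/4}{f_o(1)^2}.$$
The argmin is almost surely unique. No moment condition is needed.

**Theorem 3.2.2.** Assume (P) and (S). Then $K_n\xrightarrow{d}K$ in the Hausdorff metric. The centroid of $K_n$ converges in distribution to the centroid of $K$, whose law has a density.

If $p\ge3$, then $\liminf_nP(\operatorname{diam}K_n>\eta)>0$ for some $\eta>0$. Moreover, the largest and smallest $(p,p)$ entries of the matrices in $K_n$ have different limit laws.

**Remark 3.2.1.** Under (P) and any of (L), (D), (U), we also prove that $K_n(c)\xrightarrow{d}K(W,c)$ for each $c>0$, without any condition on the type. This is our only limit statement for dispersion when $p\ge3$, $h$ has type 2 and (S) fails. An example is (U) with the sign score at the normal model. We do not determine the limit of the exact deepest set there.

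## 4. Relation with Chebyshev approximation

Let $\mathcal C$ be the space of continuous functions on $S$ of a given parity. In this section $V\subset\mathcal C$ may be any space of polynomials of finite dimension $N\ge1$.

If $\nu\in\mathcal C^*$ has norm at most 1 and annihilates $V$, then $\nu(f)\le\mathcal E(f)$. We call $\nu$ a *certificate* of $f$ when equality holds. By the classical characterization of best approximations (Rivlin and Shapiro, 1961), every $f\notin V$ has a certificate
$$\nu=\sum_{i=1}^qw_i\epsilon_i\delta_{a_i},\qquad q\le N+1,\quad w_i>0,\quad\sum w_i=1,\quad\epsilon_i=\pm1,\tag{4.1}$$
with distinct axes $\pm a_i$. We call the $a_i$ its *atoms*; each may be replaced by its antipode. It follows that
$$\epsilon_i(f-v)(a_i)=\mathcal E(f)\qquad\text{for all }v\in K(f).\tag{4.2}$$

Let $\mathcal U$ be the Borel set of $f\notin V$ with exactly one certificate $\nu_f$. By compactness, if $f_n\to f\in\mathcal U$, then all certificates of $f_n$ converge weak* to $\nu_f$.

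The standard argument for uniqueness of a Gaussian maximizer (compare Kim and Pollard, 1990) shows that $W\in\mathcal U$ almost surely. This does not make $K$ a point, because the atoms may be too few to determine $v$ through (4.2). The next theorem excludes this for rough processes.

**Theorem 4.1.** Let $W$ be any process of the form (2.2), with
$$\lambda_k\asymp(1+k)^{-(p-1)-2H},\qquad 0<H<2,$$
for all $k$ of the given parity. Then almost surely $\nu_W$ has exactly $N+1$ atoms, $K(W)$ is a single point, and (3.1) holds.

Property (3.1) is called strong uniqueness; see Kroó and Pinkus (2010). The proof modifies $W$ locally at many scales, in the spirit of the finite energy arguments of percolation theory. Cameron–Martin shifts were also used by Cattaneo, Cox, Jansson and Nagasawa (2025) to prove continuity of the distribution function of a Gaussian argmax.

For smooth paths we use the vanishing of gradients at the atoms, an idea of Collatz (1956). Individual smooth functions with several best polynomial approximations are known (Rivlin and Shapiro, 1960). We need more: nonuniqueness on an open set of $C^2$, and its persistence in finite samples.

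## 5. Proofs of the main results

The constant $C$ may change from line to line.

**Proof of Proposition 2.1.** We use the following facts on Euclidean classes, that is, classes with polynomial uniform covering numbers.

- If $g$ has bounded variation, the functions $g(a^\tau x+b)$ form a Euclidean class (Nolan and Pollard, 1987, Lemma 22).
- Classes that are Lipschitz in a bounded finite-dimensional parameter are Euclidean, as are sums and products of Euclidean classes (Pakes and Pollard, 1989).
- A Euclidean class with a square integrable envelope satisfies the functional central limit theorem. So does the corresponding U-process, with each kernel replaced in the limit by twice its projection (Nolan and Pollard, 1988).

Apply these to $g((a^\tau x-b)/s)$, with $(b,s)$ near $(0,1)$. This function is $L^2$-continuous in its parameters, so the limit process is continuous. Substituting the values of $b$ and $s$, which tend uniformly to $0$ and $1$, shows that the centered part of $\Phi_n$ converges to $W$.

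For the mean, write
$$\ell(b,s)=Eg((z-b)/s)=g(-\infty)+\int P(z>b+su)\,dg(u).$$
By (P), $\ell$ is $C^1$. In (L), $\ell(0,s)=0$ for all $s$ and $\partial_b\ell(0,1)=-\gamma$. In (D), $\ell(0,1)=\partial_b\ell(0,1)=0$ and $\partial_s\ell(0,1)=-2\gamma$. So the mean part of $\Phi_n$ converges to $-t$. Case (U) is the same with $z-z'$ in place of $z$, since $f_o*f_o$ inherits the conditions on $f_o$.

Under (S), $g'$ is bounded and Lipschitz, and $g''$ has bounded variation. Differentiate $g(a^\tau(x-\theta)/s)$ once or twice in $(a,s)$. Each term is $g'$ times a polynomial in $x$ of degree at most one, or $g''$ times one of degree at most two. These terms form $L^2$-continuous Euclidean classes with envelope $C(1+\|x\|^2)$. Hence the centered process converges together with its derivatives, and likewise in (U).

Now substitute $\theta=\tilde\theta_n$ and $s(t)=(1+t/\sqrt n)^{1/2}$, whose derivatives tend to zero. Finally, $\ell$ is $C^2$ under (S), so $\sqrt n\,\ell(b/\sqrt n,s(t))\to-\gamma t$ in $C^2$ on compact sets of $(b,t)$. Take $b=\sqrt n\,a^\tau\tilde\theta_n$, or $b=0$ in (U). ∎

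**Proof of Proposition 2.2.** Put $\rho=\|x\|$ and $\alpha=(p-3)/2$. Let $G_k^\alpha$ be the orthonormal polynomials for the weight $(1-t^2)^\alpha$, and set
$$\beta_k(\rho)=\int_{-1}^1h(\rho t)G_k^\alpha(t)(1-t^2)^\alpha dt.$$
The Funk–Hecke formula gives $d_k\lambda_k=c_pE\beta_k(\rho)^2$ for $k\ge1$, and $\lambda_0=c_p\mathrm{Var}\,\beta_0(\rho)$, with $c_p>0$.

*Positivity.* Let $\zeta$ be standard normal in $R^p$ and put $u(t,y)=Eh(y+\sqrt t\,\zeta_1)$. Suppose $\lambda_k=0$ with $k\ge1$. Then $\beta_k=0$ Lebesgue almost everywhere on $(0,\infty)$. So $h(\sqrt t\,\zeta_1)$ is orthogonal to the harmonic polynomial $\mathrm{Re}(\zeta_1+\mathrm i\zeta_2)^k$. The conditional mean of that polynomial given $\zeta_1$ is the $k$-th Hermite polynomial. Hence $\partial_y^ku(t,0)=0$ for all $t>0$. If instead $\lambda_0=0$, then $u(t,0)$ is constant.

In both cases the heat equation gives $\partial_y^{k+2i}u(1,0)=0$ for all $i\ge1$. By parity, $h$ has only finitely many nonzero Hermite coefficients. Being bounded, it is almost everywhere constant. This is excluded in (L) and (D). It is also impossible in (U), where $Eh(z)=0<h(\infty)$.

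*Order.* For $k>j$, put $\alpha'=\alpha+j+1$. Let $\Psi_k(t)=(1-t^2)^{\alpha'}G^{\alpha'}_{k-j-1}(t)$ for $|t|<1$, and $\Psi_k(t)=0$ otherwise. Use the identity
$$\frac d{dt}\big[(1-t^2)^{\alpha+1}G_{k-1}^{\alpha+1}\big]=-\sqrt{k(k+2\alpha+1)}\,(1-t^2)^\alpha G_k^\alpha$$
to integrate by parts $j+1$ times. This gives
$$\beta_k(\rho)=b_k\rho^j\int\Psi_k(y/\rho)\,dh^{(j)}(y),\qquad b_k\sim k^{-j-1}.$$
By Szegő (1975, Theorems 7.32.2 and 8.21.8), the $\Psi_k$ are uniformly bounded, and for fixed $|\omega|<\pi/2$,
$$\Psi_k(\sin\omega)=\sqrt{2/\pi}\,(\cos\omega)^{\alpha'-1/2}\cos\big((k+\alpha+\tfrac12)\omega-(k-j-1)\tfrac\pi2\big)+o(1).$$
Boundedness proves the upper bound on $\lambda_k$.

For the lower bound, $b_k^{-2}E\beta_k^2$ is the integral of the bounded kernel
$$\Gamma_k(y,y')=E\rho^{2j}\Psi_k(y/\rho)\Psi_k(y'/\rho)$$
against $dh^{(j)}\times dh^{(j)}$. If $|y|\ne|y'|$, the phases $\arcsin(y/\rho)\pm\arcsin(y'/\rho)$ are nonconstant analytic functions of $\rho>\max(|y|,|y'|)$. Since $\rho$ has a density, the Riemann–Lebesgue lemma gives $\Gamma_k(y,y')\to0$.

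On the set $|y|=|y'|$ only pairs of atoms of $dh^{(j)}$ contribute. All these contributions are nonnegative, because $\Psi_k$ and $dh^{(j)}$ have the same parity. At an atom $y\ne0$, the Riemann–Lebesgue lemma shows that $\Gamma_k(y,y)$ has a positive limit. An atom at $0$ forces $k-j-1$ to be even, and then $\Psi_k(0)^2\to2/\pi$. Dominated convergence gives the lower bound for large $k$, and positivity gives it for the remaining $k$. ∎

**Lemma 5.1.** Suppose $0<\lambda_k\le C(1+k)^{-(p-1)-2H}$, and let $0\le\sigma<H$. Then $E\|W\|_{C^\sigma}<\infty$, and every $C^\sigma$-neighborhood of a polynomial in $\mathcal C$ has positive probability. Also $W\in\mathcal U$ almost surely.

**Proof.** Let $W_l$ be the part of (2.2) with $2^{l-1}\le k<2^l$. Its pointwise variance is at most $C2^{-2Hl}$. By Bernstein's inequality, its supremum is at most twice its maximum on a net of $C2^{l(p-1)}$ points, and $\|W_l\|_{C^\sigma}\le C2^{l\sigma}\|W_l\|_\infty$. Hence
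$$E\|W_l\|_{C^\sigma}\le C\sqrt l\,2^{-l(H-\sigma)},$$
which is summable. The claim on neighborhoods follows because each finite part of (2.2) is nondegenerate and independent of the tail.

Fix a basis harmonic $Y$. The function $t\mapsto\mathcal E(W+tY)$ is convex, and $\nu(Y)$ is a subgradient at $0$ for every certificate $\nu$. The coefficient of $Y$ has a density and is independent of the others, so this function is almost surely differentiable at $0$. Thus all certificates agree on all $Y_{ki}$, and hence coincide. Clearly $W\notin V$ almost surely. ∎

**Proof of Theorem 4.1.**

*Step 1: reduction.* Suppose that $\nu_W$ has $q\le N$ atoms with positive probability. The evaluations at these atoms are linearly dependent on $V$, so their Gram determinant $\varphi(a_1,\dots,a_q)$ vanishes. The polynomial $\varphi$ is not identically zero on $S^q$, because $q\le N$.

Consider the derivations $\partial$ that rotate one argument in one coordinate plane. They preserve polynomials and span every tangent space of the connected analytic manifold $S^q$. So the iterated derivatives of $\varphi$ cannot all vanish at a point. Every zero of $\varphi$ therefore satisfies $\phi=0$ and $\partial\phi\ne0$ for one of countably many pairs $(\phi,\partial)$.

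By countable additivity and inner regularity, there are one such pair, signs $\epsilon_i$, a number $\eta\in(0,1)$, and a compact set $A\subset\mathcal U$ with $P(W\in A)>0$ and the following property. Every $f\in A$ has a certificate (4.1) whose atoms $\mathbf a(f)=(a_1,\dots,a_q)$ satisfy
$$w_i\ge\eta,\qquad\|a_i\pm a_{i'}\|\ge\eta\ \ (i\ne i'),\qquad\phi(\mathbf a)=0,\qquad|\partial\phi(\mathbf a)|\ge\eta.$$
Choose $\mathbf a(f)$ measurably among the finitely many possibilities. After relabeling, $\partial$ generates rotations $R_t$ of the first argument.

Write $\delta=\delta_l=2^{-l}$ for $l\ge2$, and $R^\pm=R_{\pm M\delta}$. By Taylor's formula, we can fix $M$ so large that the following holds for all large $l$ and all $f\in A$. First, $\|R^+a_1-R^-a_1\|>6\delta$. Second, if $a_1'$ is within $3\delta$ of $R^+a_1$ or $R^-a_1$, and $\|a_i'-a_i\|\le3\delta$ for $i\ge2$, then
$$\delta\le|\phi(\mathbf a')|\le C\delta.\tag{5.1}$$
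From now on constants may depend on $M$, but not on $l$.

*Step 2: a bound over many scales.* Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. With the sign given by the parity, put
$$\psi_{l,b}(a)=\delta^H\big[\chi(\|a-b\|^2/\delta^2)\pm\chi(\|a+b\|^2/\delta^2)\big],$$
$$u_{l,\mathbf b}=\epsilon_1(\psi_{l,R^+b_1}+\psi_{l,R^-b_1})+\sum_{i\ge2}\epsilon_i\psi_{l,b_i}.$$

The Cameron–Martin norm $\|\cdot\|_{\mathcal H}$ of $W$ is equivalent to the Sobolev norm $\|\cdot\|_{(s)}$ with $s=H+(p-1)/2$. For $t\ge0$ we have $\|u_{l,\mathbf b}\|_{(t)}\le C\delta_l^{s-t}$. This follows by differentiation for even integers $t$, and by interpolation otherwise. Therefore, for $l'\ge l$,
$$|\langle u_{l,\mathbf b},u_{l',\mathbf b'}\rangle_{\mathcal H}|\le C\|u_{l,\mathbf b}\|_{(2s)}\|u_{l',\mathbf b'}\|_{(0)}\le C2^{-s(l'-l)}.\tag{5.2}$$

Let $I(u)$ be the Paley–Wiener integral of $u$. It is a measurable linear functional of $W$ with $EI(u)I(u')=\langle u,u'\rangle_{\mathcal H}$. Let $\pi_l$ map each point of $S$ to a nearest point of a fixed maximal $\delta_l$-separated set, acting coordinatewise on $S^q$. Define
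$$X_l(\mathbf a)=I(u_{l,\pi_l\mathbf a}),\qquad X_l'(\mathbf a)=\delta^{-H}\big[W(R^+a_1)+W(R^-a_1)-2W(a_1)\big].$$
We claim that
$$E\sup_{\mathbf a\in S^q}\sum_{l=2}^J\big(|X_l(\mathbf a)|+|X_l'(\mathbf a)|\big)\le CJ.\tag{5.3}$$

We use an elementary fact. Take at most $C^J$ centered Gaussian vectors in $R^J$, whose covariance matrices have norm at most $C$. Their largest $\ell^1$ norm has mean at most $C'J$. Indeed, it is the maximum of at most $(2C)^J$ Gaussian variables of variance at most $CJ$.

Given $\pi_l\mathbf a$, there are boundedly many possible values of $\pi_{l+1}\mathbf a$. So there are at most $C^J$ vectors $(X_l(\mathbf a))_{l\le J}$. By (5.2) their covariance matrices are bounded in norm. This handles $X_l$.

For $X_l'$, let $Y$ be a harmonic of degree $k$ with unit $L^2$ norm. Then $t\mapsto Y(R_ta_1)$ is a trigonometric polynomial of degree at most $k$, bounded by $\sqrt{d_k}$. Its second difference with step $M\delta_l$ is at most $C\sqrt{d_k}\min(1,k\delta_l)^2$. Hence
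$$|EX_l'X_{l'}'|\le C\sum_{k\ge1}k^{-1}\omega(k\delta_l)\,\omega(k\delta_{l'}),\qquad\omega(y)=\min(y^{2-H},y^{-H}).$$
Since $0<H<2$, both $\sum_{l'}\omega(k\delta_{l'})$ and $\sum_kk^{-1}\omega(k\delta_l)$ are uniformly bounded. So the covariance matrix has bounded absolute row sums.

Now take $0<\sigma<\min(H,1)$, and replace $a_1$ by the nearest point of a net of mesh $2^{-JH/\sigma}$. This net has at most $C^J$ points, and each $X_l'$ changes by at most $C\|W\|_{C^\sigma}$. Lemma 5.1 completes the proof of (5.3).

For a constant $T$, let $A_{l,\mathbf b}$ be the set of $f\in A$ such that $\pi_l\mathbf a(f)=\mathbf b$ and $|X_l|+|X_l'|\le T$ at $\mathbf a(f)$. By (5.3) and Markov's inequality, we can fix $T$ so that
$$\sum_{\mathbf b}P(W\in A_{l,\mathbf b})\ge\tfrac12P(W\in A)\qquad\text{for infinitely many }l.\tag{5.4}$$

*Step 3: splitting an atom.* Put $\Lambda=4(T+1)/\eta$. Let $l$ be large, let $f\in A_{l,\mathbf b}$, and suppose $f'=f+\Lambda u_{l,\mathbf b}\in\mathcal U$. The bumps in $u_{l,\mathbf b}$ have disjoint supports, so $\|u_{l,\mathbf b}\|_\infty=\delta^H$.

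Obtain $\tilde\nu$ from $\nu_f$ by dividing the atom at $a_1$ equally between $R^+a_1$ and $R^-a_1$. Then
$$\tilde\nu(u_{l,\mathbf b})=\delta^H,\qquad\tilde\nu(f)\ge\mathcal E(f)-T\delta^H,\qquad|\tilde\nu(v)|\le C\delta^2\|v\|_\infty\quad(v\in V).$$
Any $v'\in K(f')$ has $\|v'\|_\infty\le2\|f'\|_\infty\le C$. Since $H<2$, for large $l$ we get
$$\mathcal E(f')\ge\tilde\nu(f'-v')\ge\mathcal E(f)+(\Lambda-T-1)\delta^H.$$
Let $w'$ be the weight that $\nu_{f'}$ puts outside the support of $u_{l,\mathbf b}$. Then
$$\mathcal E(f')=\nu_{f'}(f)+\Lambda\nu_{f'}(u_{l,\mathbf b})\le\mathcal E(f)+\Lambda(1-w')\delta^H.$$
Thus $w'\le\eta/4$.

On the other hand, $A$ is compact, certificates are weak* continuous at its points, and $\|f'-f\|_\infty\to0$. So for large $l$, uniformly over $f\in A$, the certificate $\nu_{f'}$ puts weight at least $\eta/2$ within distance $\eta/4$ of each axis $\pm a_i$. For each $i$ it must therefore have an atom in a bump attached to $a_i$. After choosing antipodes, these atoms satisfy (5.1) and $\|a_i'-b_i\|\le C\delta$.

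*Step 4: counting.* Let $B_{l,\mathbf b}$ be the set of functions in $\mathcal U$ having atoms $a_1',\dots,a_q'$ with these last two properties. Put $B_l=\bigcup_{\mathbf b}B_{l,\mathbf b}$.

A function in $\mathcal U$ has at most $2N+2$ atoms and antipodes. For given $l$, it therefore lies in at most $C$ of the sets $B_{l,\mathbf b}$. By (5.1) it lies in only finitely many $B_l$. Hence $P(W\in B_l)\to0$.

However, Step 3, the Cameron–Martin formula and (5.2) give, with $u=u_{l,\mathbf b}$,
$$\begin{aligned}P(W\in B_{l,\mathbf b})&\ge P(W\in A_{l,\mathbf b}+\Lambda u)\\&=E\big[1_{A_{l,\mathbf b}}(W)\exp(-\Lambda I(u)-\Lambda^2\|u\|_{\mathcal H}^2/2)\big]\\&\ge\exp(-\Lambda T-C\Lambda^2)\,P(W\in A_{l,\mathbf b}).\end{aligned}$$
Summing over $\mathbf b$ and using (5.4) gives $\limsup_lP(W\in B_l)>0$. This is a contradiction, so $q=N+1$ almost surely.

*Step 5: strong uniqueness.* The $N+1$ evaluations span $V^*$. Otherwise their linear relations would form a space of dimension at least two. It would contain a relation $\sum c_i\epsilon_i\delta_{a_i}|_V=0$ with $c\ne0$ and $\sum c_i=0$. The weights $w_i+tc_i$, for small $t$, would then give further certificates.

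Consequently, for $v\ne0$ in $V$, the numbers $\epsilon_iv(a_i)$ are not all zero, and their weighted mean is zero. By compactness, $\max_i\{-\epsilon_iv(a_i)\}\ge\kappa\|v\|_\infty$ for some $\kappa>0$. Together with (4.2), this proves (3.1). ∎

We turn to smooth paths. Until the end of Lemma 5.2, functions are even and $V$ consists of the quadratic forms. The *1-jet* of a function at a point of $S$ consists of its value and tangential gradient. The *2-jet* also includes its Hessian. The form with matrix $\Delta$ has zero 1-jet at $a$ exactly when $\Delta a=0$. Its Hessian there is then $2\Delta$ on $a^\perp$.

Let $f\in\mathcal U\cap C^2$. Let $F$ be the span of its atoms and put $e=\dim F$. A single atom cannot annihilate $V$, so $e\ge2$. Let $V_F$ consist of the forms whose matrices annihilate $F$. By (4.2), the difference of two best approximations has zero 1-jet at every atom. Hence, for $v\in K(f)$,
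$$K(f)\subset v+V_F,\qquad\dim V_F=(p-e)(p-e+1)/2.\tag{5.5}$$

Call $f$ *regular* if $e<p$, $q=2e$, and some $v\in K(f)$ has the following property:

(R) $|f-v|$ attains its maximum only at the points $\pm a_i$, and has nonsingular Hessian there.

By convexity, (R) then holds at every relative interior point of $K(f)$. Elements of $V_F$ vanish quadratically at the atoms, so adding a small one to such a $v$ gives another best approximation. Thus $\dim K(f)=\dim V_F$ for regular $f$.

**Lemma 5.2.** If $h$ has type 2 in (D) or (U), then almost surely either $e=p$ or $W$ is regular.

**Proof.** Lemma 5.1 with $H=5/2$ gives $W\in C^2$. Let $\mathcal P$ be the space of even polynomials on $S$ of degree at most $4N+6$.

Its elements realize arbitrary 2-jets at any $N+2$ distinct axes. Indeed, a quadratic form is determined by its 2-jet at one point, so by dimension the quadratic forms realize all 2-jets there. Multiplication by $\prod_{i'\ne i}(1-(a^\tau a_{i'})^2)^2$ kills the 2-jets at the other axes.

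Write $W=W_0+y$, where $y\in\mathcal P$ has a density and is independent of $W_0$. Condition on $W_0$. Fix $q\le N+1$, $e<p$ and $D=\mathrm{diag}(\epsilon_i)$.

Encode a functional (4.1) that annihilates $V$, and whose atoms span $e$ dimensions, by the $q\times p$ matrix $\Xi$ with rows $\sqrt{w_i}\,a_i^\tau$. This matrix has rank $e$ and unit Frobenius norm, and $\Xi^\tau D\Xi=0$. Its column space is totally isotropic for $D$, so $q\ge2e$. These matrices form a manifold $\mathcal M$ of dimension
$$\dim\mathcal M=e(p-e)+qe-e(e+1)/2-1.$$
To see this, first choose the row space, and then note that $\Xi\mapsto\Xi^\tau D\Xi$ is a submersion on the $q\times e$ matrices of full rank.

Let $\mathcal P_\Xi$ be the set of $y\in\mathcal P$ such that, for some $(v,m)\in V\times R$, the functions $W_0+y$ and $v+\epsilon_im$ have the same 1-jet at each $a_i$. By (4.2), it contains the closed convex set $\mathcal O_\Xi$ of those $y$ for which $\Xi$ encodes a certificate of $W_0+y$.

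The linear map from $(v,m)$ to these $q$ jets has kernel $V_F\times\{0\}$. Indeed, applying the functional to the values gives $m=0$, and then $v\in V_F$. Hence $\mathcal P_\Xi$ is an affine subspace of codimension
$$qp-(N+1-\dim V_F)=\dim\mathcal M+(q-2e)(p-e).$$
As $W_0\in C^2$, the pairs $(\Xi,y)$ with $y\in\mathcal P_\Xi$ form a $C^1$ affine bundle of dimension $\dim\mathcal P-(q-2e)(p-e)$.

If $q>2e$, the projection of this bundle to $\mathcal P$ is a null set. If $q=2e$, consider the Borel set of pairs with $y$ on the boundary of $\mathcal O_\Xi$ in $\mathcal P_\Xi$. Its fibres are null by convexity, so it is null in the bundle. Its projection is null too, since the projection is a $C^1$ map between manifolds of equal dimension.

We conclude that, almost surely on $\{e<p\}$, we have $q=2e$ and $y$ is interior to $\mathcal O_\Xi$. In particular, if $\psi\in\mathcal P$ has zero 1-jets at the atoms, then $\nu_W$ is a certificate of $W\pm t\psi$ for some $t>0$.

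It remains to prove (R). Take $v$ in the relative interior of $K$ and put $r=W-v$. For $\psi$ and $t$ as above, choose $v_\pm\in K(W\pm t\psi)$ and put $r_\pm=W\pm t\psi-v_\pm$. Both $r_\pm$ have norm $\mathcal E(W)$. By (4.2), $v_+-v_-\in V_F$. Also $(v_++v_-)/2\in K$.

Since $v$ is relatively interior, $r$ is a convex combination of functions of norm $\mathcal E(W)$ in which $r_+$ and $r_-$ have positive weights. At any point $b$ with $|r(b)|=\mathcal E(W)$, all these functions have the same extreme value, and semidefinite Hessians of the same sign. So
$$r_+-r_-=2t\psi-(v_+-v_-)$$
has zero 1-jet at $b$, and its Hessian there annihilates each null vector of the Hessian of $r$.

Suppose $b$ is not on the axis of an atom. The 1-jets of $V_F$ at $b$ form a space of dimension at most $p-e<p$. Choosing the 1-jet of $\psi$ at $b$ outside this space gives a contradiction.

Suppose next that $b$ is an atom and the Hessian of $r$ there has a null vector $\zeta\ne0$. The Hessians of elements of $V_F$ map $\zeta$ into $F^\perp$, which is a proper subspace of $b^\perp$ because $e\ge2$. Choosing $\psi$ whose Hessian at $b$ maps $\zeta$ outside $F^\perp$ gives a contradiction again. ∎

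**Lemma 5.3.** Let deterministic functions $\Phi_n(a,t)$, nonincreasing in $t$, converge locally uniformly to $f(a)-t$, with $f$ continuous. Define $Z_n$ and $K_n(c)$ as in Section 2.1.

(i) For $c>0$, $K_n(c)\to K(f,c)$ in the Hausdorff metric. If $c_n\to0$ and $v_n\in K_n(c_n)$, then $\mathrm{dist}(v_n,K(f))\to0$.

(ii) Suppose also that $V$ consists of the quadratic forms and $f$ is regular. Suppose the $\Phi_n$ are even in $a$ and have locally Lipschitz gradients, and that their first and second derivatives converge locally uniformly too. Then $K_n\to K(f)$, the dimensions are eventually equal, and the centroids converge.

**Proof.** (i) If $\|v\|_\infty>T$, monotonicity gives $Z_n(v)\ge T-\|f\|_\infty-o(1)$. But $Z_n(0)=\|f\|_\infty+o(1)$. So the sets $K_n(c)$ eventually lie in a fixed ball, on which $Z_n(v)\to\|f-v\|_\infty$ uniformly. By convexity and compactness, $c\mapsto K(f,c)$ is continuous on $[0,\infty)$. Both claims follow.

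(ii) Fix $v$ in the relative interior of $K(f)$. Let $V'$ consist of the forms whose $F^\perp\times F^\perp$ block is zero, so that $V=V'\oplus V_F$. By (5.5), $v$ is the only best approximation to $f$ in $v+V'$. Let $v_n$ minimize $Z_n$ on the closed unit ball about $v$ in $v+V'$. Then $v_n\to v$. We show that $v_n\in K_n$ for large $n$.

The functions $r_n(a)=\Phi_n(a,v_n(a))$ converge to $f-v$ with two derivatives. By (R), $\epsilon_ir_n$ is strictly concave in a fixed chart around $a_i$. It has a unique maximizer $b_i$ there, and $b_i\to a_i$. The maximum of $|r_n|$ can be attained only at the points $\pm b_i$.

Since $v_n$ is an interior minimizer on $v+V'$, zero lies in the convex hull of the gradients of the active functions in (2.1). As $\partial_t\Phi_n<0$, there are weights $w_{ni}\ge0$, summing to 1 and vanishing at inactive points, such that
$$\sum_iw_{ni}\epsilon_i\delta_{b_i}\quad\text{annihilates }V'.\tag{5.6}$$
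Any limit of these functionals is supported in $F$, so it also annihilates $V_F$. It is then a certificate of $f$ and equals $\nu_f$. Thus all $w_{ni}$ are eventually positive.

Put $D_n=\mathrm{diag}(w_{ni}\epsilon_i)$. Let the rows of $\Xi_1$ and $\Xi_2$ be the components of the $b_i$ in $F$ and $F^\perp$. The $2e\times e$ matrix $\Xi_1$ has rank $e$, and (5.6) says
$$\Xi_1^\tau D_n\Xi_1=0,\qquad\Xi_1^\tau D_n\Xi_2=0.$$
The kernel of $\Xi_1^\tau D_n$ has dimension $e$, so it equals the column space of $\Xi_1$. Hence $\Xi_2=\Xi_1Q$ for some matrix $Q$, and $\Xi_2^\tau D_n\Xi_2=0$ as well. So the functional in (5.6) annihilates all of $V$, and the $b_i$ span a space $F_n$ of dimension $e$.

For any competitor $v'$, there is now an $i$ with $\epsilon_i(v'-v_n)(b_i)\le0$. Monotonicity gives
$$Z_n(v')\ge\epsilon_i\Phi_n(b_i,v'(b_i))\ge\epsilon_ir_n(b_i)=Z_n(v_n).$$
Thus $v_n\in K_n$. Together with (i), this proves $K_n\to K(f)$.

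If $v'\in K_n$, strict monotonicity on bounded sets gives $\epsilon_i(v'-v_n)(b_i)\ge0$ for every $i$. The weighted sum of these numbers is zero, so all vanish. Each $b_i$ is then also an extremum of $\Phi_n(a,v'(a))$. Comparing gradients shows that $v'-v_n$ has zero 1-jet at $b_i$. Hence $K_n\subset v_n+V_{F_n}$ and $\dim K_n\le\dim K(f)$.

The sets $K_n$ are convex by monotonicity, and Hausdorff convergence gives the reverse inequality for large $n$. Finally, the centroid is continuous on compact convex sets of a fixed dimension. ∎

**Proof of Theorem 3.1.1.** (i) Apply Proposition 2.2 and Theorem 4.1 with $H=j+1/2$.

(ii) By Lemma 5.1, $W$ is $C^1$. By (4.2), the difference of two best approximations is a linear form with zero 1-jet at $a_1$. It is therefore zero.

(iii) The dimension formula follows from (5.5) and Lemma 5.2. If $p=2$, then $e=2$ always. For $p\ge3$, consider
$$f_0(a)=\mathrm{Re}\,(a^{(1)}+\mathrm ia^{(2)})^4,$$
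where $a^{(1)},a^{(2)}$ are the first two coordinates. We have $|f_0|\le1$. Equality holds exactly on the four axes
$$a_i=(\cos(i\pi/4),\sin(i\pi/4),0,\dots,0)^\tau,\qquad i=1,\dots,4.$$
There $f_0(a_i)=(-1)^i$ and the Hessians are nonsingular. Up to a factor, the only linear relation among the matrices $a_ia_i^\tau$ is $\sum(-1)^ia_ia_i^\tau=0$. Hence $0\in K(f_0)$, the certificate is unique, and $f_0$ is regular with $e=2$.

Apply Lemma 5.3(ii) to $\Phi_n(a,t)=f_n(a)-t$, for any even $f_n\to f_0$ in $C^2$. It shows that $K(f)$ is close to $K(f_0)$, and has dimension $(p-1)(p-2)/2$, for all even $f$ in a small $C^2$-neighborhood of $f_0$. By Lemma 5.1, $W$ lies in this neighborhood with positive probability. By (5.5), $e=2$ on that event. ∎

**Proof of Theorem 3.2.1 and Remark 3.2.1.** We use the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1). It transfers weak convergence through maps that converge along every deterministic sequence tending to a point in a set of full limiting probability. Proposition 2.1 and Lemma 5.3(i) thus prove the remark. With Theorem 3.1.1, they also give $\hat v_n\xrightarrow{d}v^*$.

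The space $V$ consists of the harmonics of degree 1, or of degrees 0 and 2. By Proposition 2.2, the component $W_V$ of $W$ in $V$ is a nondegenerate Gaussian vector, independent of $W-W_V$. Since
$$K=W_V+K(W-W_V),\tag{5.7}$$
the law of $v^*$ has a density. ∎

**Proof of the Corollary.** Take $g(z)=\mathrm{sign}(|z|-1)$ in (D). It has type 0 and $\gamma=2f_o(1)$, which gives the stated covariance.

Scatter halfspace depth counts ties on both sides. Maximizing it amounts to minimizing $\sup_a\max(\Phi_n^-,-\Phi_n^+)(a,v(a))$, where $\Phi_n^\pm$ uses the value $\pm1$ for $g$ at $|z|=1$. For every $\varepsilon>0$,
$$\Phi_n(a,t+\varepsilon)\le\Phi_n^\pm(a,t)\le\Phi_n(a,t-\varepsilon).$$
So $\Phi_n^\pm-\Phi_n=o_P(1)$ locally uniformly. The minimizers are tight by the argument of Lemma 5.3(i). They therefore minimize $Z_n$ up to $o_P(1)$, and Theorem 3.2.1 applies. ∎

**Proof of Theorem 3.2.2.** Under (S), $h$ has type 2, and Proposition 2.1 gives convergence with two derivatives. By Lemma 5.2, almost every $W$ is regular or has $e=p$. In the first case Lemma 5.3(ii) applies. In the second, $K$ is a point and $K_n$ is eventually nonempty by continuity, so Lemma 5.3(i) suffices. The extended continuous mapping theorem gives the convergence of the sets and of their centroids. The density follows from (5.7).

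Let $p\ge3$. The set $K(f_0)$ contains all small multiples of the form $(a^{(p)})^2$. So, with positive probability, the largest $(p,p)$ entry over $K$ exceeds the smallest by a fixed amount. These two ordered random variables then have different laws. They are continuous functions of $K$, as is the diameter. The remaining claims follow from $K_n\xrightarrow{d}K$. ∎
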